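# HOW MANY PURE POLICIES DOES A MEAN FIELD EQUILIBRIUM NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A behavioral equilibrium of a mean field game (MFG) can be played by deterministic agents, provided that different agents follow different pure policies. We ask how many different policies are needed. We determine the worst case, up to constant factors, for bounded state and action spaces and arbitrarily long horizons. If transitions do not depend on the mean field, then $\Theta(1/\varepsilon)$ policies give per-step exploitability $\varepsilon$, whatever the horizon. The reason is a quantitative Kuhn theorem: on $S$ states, $K$ equally weighted pure policies reproduce any behavioral flow within $O(S/K)$ at all times. If transitions depend on the mean field, no horizon-free bound exists. A time-homogeneous game with six states and two actions already needs $\Omega(T)$ policies for constant accuracy over horizon $T$. Transition noise lowers the two answers to $\Theta(\log(1/\varepsilon))$ and $\Theta(1/\varepsilon)$, respectively. The lower bounds hold for all approximate equilibria and all mixture weights, so they apply to every learning method that accumulates pure best responses.

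## 1 INTRODUCTION

**Background.** An MFG equilibrium is usually described by one stochastic policy shared by the whole population. Anonymous (2026) shows that a distribution over pure policies can take its place, with the same mean field and the same value. That work also observes that a single pure policy may not be enough. It proposes algorithms that keep a library of $K$ pure policies and finds that, measured by persistent storage, the library is cheaper than a behavioral policy until $K$ is about the number of actions.

The usefulness of the equivalence therefore depends on $K$, which it leaves undetermined. The strategy constructed there can use all $A^{ST}$ pure policies of a game with $S$ states, $A$ actions and horizon $T$. Carathéodory's theorem reduces this to about $ST$. Sampling gives $O(S/\varepsilon^2)$ for accuracy $\varepsilon$ when transitions ignore the mean field. Neither argument says how much diversity an equilibrium actually requires.

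**Research Questions.**

- **RQ1: Horizon.** Can a fixed number of deterministic types stay near equilibrium for arbitrarily long?
- **RQ2: Feedback.** The exact equivalence holds whether or not the mean field drives the transitions. Does the number of types depend on this?
- **RQ3: Noise.** Does randomness in the environment reduce the need for diversity?

**Contributions.** We answer these questions with matching upper and lower bounds, collected in Theorem 1.

1. **A Horizon-Free Kuhn Theorem:** If transitions ignore the mean field, $K$ pure policies track any behavioral flow within $2(S-1)/K$. This improves the sampling error $\sqrt{S/K}$, needs no mixing assumption, and has the optimal order in both $S$ and $K$.
2. **Insufficiency of Few Policies:** If transitions depend on the mean field, $\Omega(ST)$ policies can be necessary at an accuracy that does not depend on $T$.
3. **The Effect of Noise:** In noisy games, geometrically weighted policies give an exponential saving in the first case and remove the horizon in the second.
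4. **Limits for Learning:** We obtain iteration and storage lower bounds for fictitious play and related methods on games of constant size.

## 2 RELATED WORK

**Small Supports.** Exact support bounds by dimension counting are classical for extensive games (Kuhn, 1953; Koller & Megiddo, 1996) and Markov decision processes (Feinberg & Rothblum, 2012). In our setting they grow linearly with $T$. Approximate bounds by sampling scale as $\varepsilon^{-2}$ (Althöfer, 1994; Lipton et al., 2003). For static anonymous Lipschitz games, Daskalakis & Papadimitriou (2015) obtain pure approximate equilibria with error proportional to the influence of one player. Corollary 1 is a dynamic counterpart in which the number of pure policies is exponential in $T$.

**Rounding.** The Shapley–Folkman lemma (Starr, 1969), applied to an entire flow, leaves $(T-1)(S-1)$ agents unrounded. Our Theorem 2 borrows the floating-variable method that Bárány & Grinberg (1981) used to bound all partial sums of vectors chosen from fixed sets. Here the available increments depend on earlier choices, so we let whole policy prefixes float. Splitting mass into geometric pieces, as in Theorem 4, is familiar from random number generation and minimum-entropy coupling (Knuth & Yao, 1976; Li, 2021).

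**Learning with Pure Best Responses.** For monotone games whose transitions ignore the mean field, continuous-time fictitious play has exploitability $O(1/\tau)$ at time $\tau$ (Perrin et al., 2020), but this does not bound its support. Discrete $O(1/k)$ rates do give support bounds. They are known for concave potentials through Frank–Wolfe (Jaggi, 2013; Geist et al., 2022), and under a coercivity condition with instance-dependent constants (Harks, 2026). Monotonicity alone permits arbitrarily slow polynomial rates (Abernethy et al., 2026). Our upper bounds need neither a potential nor monotonicity. The usual Frank–Wolfe sparsity lower bound needs more states than policies, whereas ours need at most eight states. Zhang & Sandholm (2024) show that double oracle can be slow even when sparse equilibria exist. In our examples sparse equilibria do not exist.

**Mean-Field-Dependent Dynamics.** Yardim et al. (2024) use expanding dynamics to amplify finite-population fluctuations. We borrow this idea in Theorem 5(b), where rounding errors are amplified instead. Theorem 3 uses no amplification. Its irreversible payoffs recall the Big Match (Blackwell & Ferguson, 1968).

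## 3 MEAN FIELD GAMES: FROM MANY PURE POLICIES TO FEW

*Notation: Times are $t=0,\dots,T-1$. The state and action spaces $\mathcal X,\mathcal U$ have sizes $S,A$, and $\|\cdot\|$ is the $\ell_1$ norm. A behavioral policy has rules $\pi_t(\cdot\mid x)\in\mathcal P(\mathcal U)$, and a pure policy has rules $\pi_t:\mathcal X\to\mathcal U$. A mixed strategy $\sigma$ is a distribution over pure policies, and its atoms are the elements of its support. A selection of a behavioral policy $\pi$ is a pure policy whose action at every $(t,x)$ lies in the support of $\pi_t(\cdot\mid x)$. Proofs are in Appendix A.*

### 3.1 The Heterogeneity of a Game

A game $G$ consists of an initial law $\mu_0$, transitions $p_t(\cdot\mid x,u,\mu)$ and rewards $r_t(x,u,\mu)\in[-1,1]$. For constants $L\ge1$ and $L_p\le L$, we assume
$$|r_t(x,u,\mu)-r_t(x,u,\nu)|\le L\|\mu-\nu\|,\qquad \|p_t(\cdot\mid x,u,\mu)-p_t(\cdot\mid x,u,\nu)\|\le L_p\|\mu-\nu\|.$$
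The dynamics are **exogenous** if $L_p=0$. They are **$\gamma$-noisy** if $p_t(y\mid x,u,\mu)\ge\gamma>0$ for all arguments.

Against a flow $\mu=(\mu_t)_t$, a policy $\pi$ has state laws $\rho_t(\pi,\mu)$ and payoff $J(\pi,\mu)=\mathbb E\sum_t r_t(x_t,u_t,\mu_t)$. The flows $\Lambda(\pi)$ and $\bar\Lambda(\sigma)$ are the solutions of
$$\mu_t=\rho_t(\pi,\mu)\qquad\text{and}\qquad \mu_t=\sum_\pi\sigma(\pi)\rho_t(\pi,\mu),$$
respectively. Both are unique, by forward recursion.

**Definition 1.** *The per-step exploitability of $\sigma$, with $\mu=\bar\Lambda(\sigma)$, is*
$$\mathcal E(\sigma)=\frac1T\Big(\max_\pi J(\pi,\mu)-\sum_\pi\sigma(\pi)J(\pi,\mu)\Big).$$
*The heterogeneity $K_G(\varepsilon)$ is the least number of atoms of a strategy with $\mathcal E(\sigma)\le\varepsilon$.*

The strategies with $\mathcal E(\sigma)=0$ are the Strategy Mean Field Nash Equilibria of Anonymous (2026). We divide by $T$ so that different horizons are comparable.

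**Theorem 1 (Classification).** *Fix $S\ge8$, $A\ge2$, $L\ge2$ and $0<\gamma\le1/64$. Consider games of any horizon with at most $S$ states, at most $A$ actions and Lipschitz constant $L$. As $\varepsilon\to0$, the supremum of $K_G(\varepsilon)$ over each class is as follows.*

| | No noise assumption | $\gamma$-noisy |
|---|---|---|
| Exogenous dynamics | $\Theta(1/\varepsilon)$ | $\Theta(\log(1/\varepsilon))$ |
| Mean-field-dependent dynamics | $\infty$ | $\Theta(1/\varepsilon)$ |

*In the lower-left class, for each fixed $0\le\varepsilon<1/32$, the supremum over games of horizon $T$ is $\Theta(T)$.*

### 3.2 Sufficiency of Few Policies under Exogenous Dynamics

Rounding a policy one step at a time creates an error at every step, and without mixing these errors can persist. They can nevertheless be kept bounded for all time.

**Theorem 2 (Horizon-free Kuhn theorem).** *Let the dynamics be exogenous. For every behavioral policy $\pi$ and every $K\ge1$, there are selections $\pi^1,\dots,\pi^K$ of $\pi$ such that $\sigma=\frac1K\sum_k\delta_{\pi^k}$ satisfies*
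$$\max_t\|\bar\Lambda(\sigma)_t-\Lambda(\pi)_t\|\le\frac{2(S-1)}K.$$

**Corollary 1.** *Every game with exogenous dynamics has $K_G(\varepsilon)\le\lceil4LS/\varepsilon\rceil$.*

Unequal weights cannot improve the order in $K$. Nor can the freedom to choose any approximate equilibrium.

**Proposition 1 (Sharpness).** *Let $S,T\ge2$.*

*(a) There are exogenous dynamics with $S$ states and $S$ actions, and a policy $\pi$, such that every $\sigma$ with at most $K$ atoms satisfies*
$$\max_t\|\bar\Lambda(\sigma)_t-\Lambda(\pi)_t\|\ge\frac14\Big(\frac{S-1}{K+S-1}-\frac1T\Big).$$

*(b) There is a Lasry–Lions monotone game with exogenous dynamics, four states, two actions and $L=1$, in which every $\sigma$ with at most $K$ atoms satisfies*
$$\mathcal E(\sigma)\ge\frac1{16}\Big(\frac1{K+1}-\frac1T\Big).$$

### 3.3 Insufficiency of Few Policies under Feedback

Part (a) below is the standard Carathéodory bound. Part (b) shows that accepting a fixed error saves only a constant factor in the worst case.

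**Theorem 3 (Linear growth in the horizon).**

*(a) Every game has $K_G(0)\le(T-1)(S-1)+1$.*

*(b) For all $M\ge1$ and $T\ge2$, there is a game with $3M+3$ states, $M+1$ actions and $L=1$ such that*
$$K_G(\varepsilon)\ge M\Big(\big(1-\sqrt{32M\varepsilon}\big)T-2\Big)\qquad\text{for all }\varepsilon\ge0.$$
*Its transitions do not depend on $t$, and its rewards depend only on the agent's state.*

**Counterexample 1 (Leavers and Bettors).** *Take $M=1$. Half of the agents choose when to leave through a door. The other half bet, at each step, on whether more or less than a fraction $1/T$ of the first group is at the door. Leaving is profitable when most bets say "less" and costly when most say "more". In the behavioral equilibrium, departures are evenly spread and bets are fair coin tosses. A pure policy leaves at only one time, so with few policies the door is usually empty. Then either the bettors miss an easy gain, or they take it and make leaving attractive. Exploitability $1/128$ requires at least $T/2-2$ pure policies.*

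### 3.4 The Effect of Noise

In a noisy game every type is present in every state. Light types can therefore always correct the rounding errors of heavy ones.

**Theorem 4 (Upper bounds with noise).** *Let $G$ be $\gamma$-noisy, let $0<\varepsilon\le1$, and put $h=\lceil2A/\gamma\rceil$.*

*(a) If $L_p\le\gamma/2$, and in particular if the dynamics are exogenous, then*
$$K_G(\varepsilon)\le h\Big\lceil\log_2\frac{32L}{\gamma^2\varepsilon}\Big\rceil.$$

*(b) In general, with $\ell=\lceil4/(\gamma\varepsilon)\rceil$,*
$$K_G(\varepsilon)\le h\Big\lceil\log_2\frac{32(1+L)^\ell}{\gamma\varepsilon}\Big\rceil=O\Big(\frac{A\log(1+L)}{\gamma^2\varepsilon}\Big).$$

**Theorem 5 (Lower bounds with noise).** *Let $K\ge1$ and $\ell=20K$. There are $\frac1{64}$-noisy games with eight states, two actions and $L=2$, in which every $\sigma$ with at most $K$ atoms satisfies:*

*(a) $\mathcal E(\sigma)\ge2^{-\ell}/64$, with exogenous dynamics and horizon $2\ell$;*

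*(b) $\mathcal E(\sigma)\ge1/(64(\ell+3))$, with mean-field-dependent dynamics and horizon $\ell(\ell+3)$.*

In (b), each agent forgets its past within two steps, but the population does not. The mean field doubles a rounding error for $\ell$ steps. The result then travels backward in time, because agents are paid to anticipate the population's next action. An exponentially small error thus creates a constant incentive to deviate.

## 4 ALGORITHMS AND STORAGE

Mixed and Deterministic Fictitious Play (Anonymous, 2026) and the Nash version of Mean-Field PSRO (Muller et al., 2022) add at most one pure policy per iteration. Proposition 1(b) and Theorem 3(b) apply to them directly.

**Corollary 2 (Iteration lower bounds).** *Consider any method whose output after $k$ iterations has at most $k+1$ atoms. On a monotone four-state game with $T\ge2(k+2)$, its exploitability is at least $1/(32(k+2))$. On a six-state game with mean-field-dependent dynamics, it needs at least $T/2-3$ iterations to reach exploitability $1/128$.*

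These bounds hold even if the method knows the game and reoptimizes all weights at every iteration.

**Memory.** Stored as tables, a library has $KST$ entries and a behavioral policy has $AST$. With exogenous dynamics, Corollary 1 guarantees that a smaller library exists whenever $A\gg LS/\varepsilon$, at every horizon. Given the behavioral policy, the construction in Theorem 2 takes $T\cdot\mathrm{poly}(S,A,K)$ arithmetic operations. In Counterexample 1 the comparison reverses: the library needs $\Omega(T^2)$ entries and the behavioral policy needs $O(T)$.

## 5 DISCUSSION AND CONCLUSION

Mixed and behavioral strategies are equivalent in every finite MFG, but the cost of the equivalence varies greatly. A bounded number of deterministic types suffices at fixed accuracy if the dynamics are exogenous or noisy. Without either property, the number can grow linearly with the horizon.

Several refinements remain open. We have not determined the best dependence of $K_G$ on $S$, $A$ and $\gamma$ in the horizon-free regimes. Theorem 5(b) uses horizons of order $\varepsilon^{-2}$, and we do not know whether much shorter ones suffice. The lower bounds other than Theorem 3 use time-dependent data. Theorem 5 also relies on pure policies being Markov, as in Anonymous (2026), while the proofs of Proposition 1 and Theorem 3(b) apply to history-dependent pure policies too. Finally, our upper bounds compress equilibria and do not address the cost of finding them.

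## A APPENDIX: DETAILED PROOFS

We use the standard existence theorem in the following form.

**Lemma 1.** *Every game has a behavioral policy $\pi^*$ all of whose selections are optimal against $\Lambda(\pi^*)$ from every initial state.*

*Proof.* The optimal action values $Q_t(x,u)$ against $\Lambda(\pi)$ are continuous in $\pi$. Map $\pi$ to the set of policies supported on $\arg\max_uQ_t(x,u)$ at every $(t,x)$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, and dynamic programming gives the claim. ∎

### A.1 Proof of the Horizon-Free Kuhn Theorem (Theorem 2 and Corollary 1)

Let $\mu=\Lambda(\pi)$. A *prefix* of length $t$ is a sequence $\xi=(d_0,\dots,d_{t-1})$ of maps $\mathcal X\to\mathcal U$ with $d_s(x)\in\operatorname{supp}\pi_s(\cdot\mid x)$. Since the dynamics are exogenous, $\xi$ determines a state law $\rho(\xi)$ at time $t$.

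**Step 1: The invariant.** For each $t\le T-1$ we construct distributions $\sigma^1_t,\dots,\sigma^K_t$ on prefixes of length $t$ such that:

1. $\frac1K\sum_k\sum_\xi\sigma^k_t(\xi)\rho(\xi)=\mu_t$;
2. $\sum_k|\operatorname{supp}\sigma^k_t|\le K+S-1$;
3. for $t\ge1$, every prefix in $\operatorname{supp}\sigma^k_t$ extends a prefix in $\operatorname{supp}\sigma^k_{t-1}$.

At $t=0$, all of them are point masses on the empty prefix.

**Step 2: Extension.** Let $\eta$ be a distribution on maps $d:\mathcal X\to\mathcal U$ under which $d(x)\sim\pi_t(\cdot\mid x)$ for each $x$. Generating all the $d(x)$ from one uniform variable gives such an $\eta$ with at most $SA$ atoms. The next state law is linear in the current law and in the decision rule separately. Hence the products $\sigma^k_t\otimes\eta$ satisfy properties 1 and 3 at time $t+1$.

Consider all $K$-tuples of distributions that satisfy property 1 at time $t+1$ and whose $k$-th member is supported within $\operatorname{supp}(\sigma^k_t\otimes\eta)$. They form a nonempty polytope defined by nonnegativity, $K$ normalizations and $S$ further equations. The sum of those $S$ equations follows from the normalizations. A vertex therefore has at most $K+S-1$ nonzero coordinates. Take any vertex as $(\sigma^k_{t+1})_k$. One can be found from the feasible point above by repeated Gaussian elimination.

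**Step 3: Selection.** For each $k$, choose any prefix in $\operatorname{supp}\sigma^k_{T-1}$ and complete it to a selection $\pi^k$. Fix $t$. By property 3, the length-$t$ prefix $\xi^k$ of $\pi^k$ lies in $\operatorname{supp}\sigma^k_t$. By property 2, all but at most $S-1$ of the $\sigma^k_t$ are point masses, necessarily at $\xi^k$. In the identity
$$\bar\Lambda(\sigma)_t-\mu_t=\frac1K\sum_k\Big(\rho(\xi^k)-\sum_\xi\sigma^k_t(\xi)\rho(\xi)\Big),$$
at most $S-1$ summands are thus nonzero, and each has norm at most $2$. This proves Theorem 2.

**Step 4: Exploitability.** Apply the theorem to $\pi^*$ from Lemma 1. Replacing $\Lambda(\pi^*)$ by $\bar\Lambda(\sigma)$ changes the payoff of any policy by at most $2TL(S-1)/K$. Each $\pi^k$ was optimal before the replacement. Hence $\mathcal E(\sigma)\le4L(S-1)/K$, which proves Corollary 1. ∎

### A.2 Proof of Sharpness (Proposition 1)

If a real sequence $y_0,\dots,y_{T-1}$ changes value at most $k$ times, then
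$$\frac1T\sum_t\Big|y_t-\frac tT\Big|\ge\frac14\Big(\frac1{k+1}-\frac1T\Big).\tag{1}$$
Indeed, a constant stretch of length $n$ contributes at least $(n^2-1)/(4T)$ to the sum. There are at most $\min(k+1,T)$ stretches. By Cauchy–Schwarz, their squared lengths add up to at least $T^2/(k+1)$.

**Part (a).** Put $M=S-1$. All agents start in a state $W$. Action $0$ stays there, and action $i\in\{1,\dots,M\}$ leads to an absorbing state $D_i$. Let $\pi$ choose each $i\ge1$ with probability $1/(M(T-t))$ at time $t$. Then $\Lambda(\pi)_t(D_i)=t/(MT)$.

Let $K_i$ be the number of atoms of $\sigma$ that reach $D_i$, so that $\sum_iK_i\le K$. The sequence $M\bar\Lambda(\sigma)_t(D_i)$ changes at most $K_i$ times. By (1) and convexity,
$$\frac1T\sum_t\|\bar\Lambda(\sigma)_t-\Lambda(\pi)_t\|\ge\frac1{4M}\sum_i\Big(\frac1{K_i+1}-\frac1T\Big)\ge\frac14\Big(\frac M{K+M}-\frac1T\Big).$$

**Part (b).** The states are $W,D,+,-$, with initial masses $\frac12,0,\frac14,\frac14$. From $W$, action $0$ stays and action $1$ leads to the absorbing state $D$. From $\pm$, action $0$ leads to $+$ and action $1$ leads to $-$. With $q(\mu)=\mu(+)-\mu(-)$, the rewards are
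$$r_t(W,\mu)=0,\qquad r_t(D,\mu)=-q(\mu),\qquad r_t(\pm,\mu)=\pm\Big(\mu(D)-\frac t{2T}\Big).$$
They satisfy $\sum_x(\mu(x)-\nu(x))(r_t(x,\mu)-r_t(x,\nu))=0$ for all $\mu,\nu$, so the game is monotone.

Let $\mu=\bar\Lambda(\sigma)$, $q_t=q(\mu_t)$ and $e_t=\mu_t(D)-t/(2T)$. The population's payoff is
$$\sum_t\big(q_te_t-q_t\mu_t(D)\big)=-\sum_t\frac{t\,q_t}{2T}.$$
Consider the following deviation. Starting from $W$, it is in $D$ at time $t$ with probability $t/T$. This part contributes exactly the population's payoff. Starting from $\pm$, it occupies the state $\operatorname{sign}(e_t)$ at every $t\ge1$. Since $e_0=0$, this part contributes $\frac12\sum_t|e_t|$. Therefore
$$\mathcal E(\sigma)\ge\frac1{4T}\sum_t\Big|2\mu_t(D)-\frac tT\Big|.$$
The sequence $2\mu_t(D)$ changes at most $K$ times, so (1) finishes the proof. ∎

### A.3 Proof of Linear Growth in the Horizon (Theorem 3)

**Part (a).** Take $\pi^*$ from Lemma 1 and let $\mu^*=\Lambda(\pi^*)$. Draw a selection $\pi$ by sampling its actions from $\pi^*$ independently over $(t,x)$, as in Anonymous (2026, Theorem 1). By induction on $t$, the expectation of $\rho_t(\pi,\mu^*)$ is $\mu^*_t$.

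The vectors $(\rho_t(\pi,\mu^*))_{1\le t\le T-1}$ lie in an affine space of dimension $(T-1)(S-1)$. Carathéodory's theorem gives a mixture $\sigma$ of at most $(T-1)(S-1)+1$ selections with the same mean. Then $\bar\Lambda(\sigma)=\mu^*$ by uniqueness of the flow, and so $\mathcal E(\sigma)=0$.

**Part (b). Step 1: The game.** The states are a waiting state $W$, doors $D_i$ and betting states $(i,\pm)$ for $1\le i\le M$, and two absorbing states $\top,\bot$. The actions are $0,\dots,M$. The reward is $1$ in $\top$, $-1$ in $\bot$, and $0$ elsewhere. Initially $\mu_0(W)=\frac12$ and $\mu_0(i,\pm)=\frac1{4M}$. Define
$$e_i(\mu)=2\mu(D_i)-\frac1{MT},\qquad q_i(\mu)=2\big(\mu(i,+)-\mu(i,-)\big).$$
Both lie in $[-2,2]$. The transitions are:

- From $W$, action $0$ stays and action $i\ge1$ leads to $D_i$.
- From $D_i$, the agent moves to $\top$ with probability $\frac12-\frac{q_i}8$, and otherwise to $\bot$.
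- From $(i,s)$ with $s=\pm1$, it moves to $\top$ with probability $(se_i)_+/4$ and to $\bot$ with probability $(-se_i)_+/4$. Otherwise it moves to $(i,+)$ if $u=0$, and to $(i,-)$ if $u\ne0$.

These kernels are $1$-Lipschitz in $\mu$.

**Step 2: The population's payoff.** Let $\sigma$ have at most $K$ atoms and let $\mu=\bar\Lambda(\sigma)$. Write $e_{i,t}=e_i(\mu_t)$ and $q_{i,t}=q_i(\mu_t)$. Absorption at time $t+1$ is worth $\pm a_t$, where $a_t=T-1-t$. A visit to $D_i$ at time $t$ thus contributes $-a_tq_{i,t}/4$ in expectation, and a visit to $(i,s)$ contributes $a_tse_{i,t}/4$. The population's payoff is
$$\sum_{i,t}a_t\Big(\frac{q_{i,t}}2\cdot\frac{e_{i,t}}4-\mu_t(D_i)\frac{q_{i,t}}4\Big)=-\frac1{8MT}\sum_{i,t}a_tq_{i,t}.\tag{2}$$

**Step 3: A deviation.** In $W$ at time $t$, choose each door with probability $1/(M(T-t))$. An agent starting in $W$ then visits $D_i$ at time $t$ with probability $1/(MT)$, for every $i$ and every $t\ge1$. Since $\mu_0(W)=\frac12$ and $q_{i,0}=0$, this part contributes exactly (2).

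In the betting states, act so that the sign held at each time $t\ge1$ is that of $e_{i,t}$. The contributions of the two initial signs at time $0$ cancel. Each agent visits a door at most once, so $\sum_t2\mu_t(D_i)\le1$ and $\sum_t|e_{i,t}|\le2$. A bettor is therefore still unabsorbed at any given time with probability at least $1-\frac24=\frac12$. Group $i$ has initial mass $1/(2M)$, so
$$T\,\mathcal E(\sigma)\ge\frac1{16M}\sum_i\sum_{t=1}^{T-1}a_t|e_{i,t}|.\tag{3}$$

**Step 4: Empty doors.** Starting from $W$, a pure policy visits at most one door, at a deterministic time. Let $K_i$ atoms use door $i$, so that $\sum_iK_i\le K$. At least $T-1-K_i$ of the times $t\ge1$ have $\mu_t(D_i)=0$, and hence $|e_{i,t}|=1/(MT)$. The corresponding $a_t$ are distinct nonnegative integers, so their sum is at least $\frac12(T-2-K_i)_+^2$. By (3) and convexity,
$$\mathcal E(\sigma)\ge\frac1{32M^2T^2}\sum_i(T-2-K_i)_+^2\ge\frac{(T-2-K/M)_+^2}{32MT^2}.$$
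If $\mathcal E(\sigma)\le\varepsilon$, solving for $K$ gives the claim. ∎

### A.4 Proof of the Upper Bounds with Noise (Theorem 4)

Fix $n\ge1$, and put $K=hn$ and $\delta=2^{2-n}$. We use the weights
$$w_k=\frac{2^{-\lceil k/h\rceil}}{h(1-2^{-n})},\qquad k=1,\dots,K.$$
They sum to $1$, and the last $h$ of them sum to $1/(2^n-1)\le\delta/2$.

**Lemma 2 (One-step rounding).** *Let $\rho^1,\dots,\rho^K\in\mathcal P(\mathcal X)$ satisfy $\rho^j\ge\gamma\rho^k$ pointwise for all $j,k$, and put $\nu=\sum_kw_k\rho^k$. For every rule $\pi(\cdot\mid x)$ there are maps $d^k$ with $d^k(x)\in\operatorname{supp}\pi(\cdot\mid x)$ and*
$$\sum_{x,u}\Big|\sum_kw_k\rho^k(x)\mathbf 1_{\{d^k(x)=u\}}-\nu(x)\pi(u\mid x)\Big|\le\delta.$$

*Proof.* Fix $x$. If $\nu(x)=0$, choose any actions in the support. Otherwise all the masses $b_k=w_k\rho^k(x)$ are positive. Give each action $u$ the demand $\nu(x)\pi(u\mid x)$. For $k=1,\dots,K$, let $d^k(x)$ be an action of largest remaining demand, and subtract $b_k$ from that demand.

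Before step $k$, the demands sum to $\sum_{j\ge k}b_j>0$. An action outside the support is therefore never chosen. If $k\le K-h$, each of $b_{k+1},\dots,b_{k+h}$ is at least $\gamma b_k/2$. The demands then sum to at least $Ab_k$, so the largest is at least $b_k$.

Thus all demands are nonnegative after step $K-h$, and they sum to $\sum_{j>K-h}b_j$. After the last step, their absolute values sum to at most twice this amount. Summing over $x$ gives the bound $2\sum_{j>K-h}w_j\le\delta$. ∎

**Lemma 3 (Values).** *In a $\gamma$-noisy game, the value function $V$ of any policy, over any time interval and against any flow, has $\operatorname{span}V:=\max V-\min V\le2/\gamma$. If two flows differ by at most $\Delta$ throughout an interval of length $\ell$, the policy's values against them over that interval differ by at most $2\ell L\Delta/\gamma$, from every initial state.*

*Proof.* Any two transition laws share mass at least $\gamma$. Hence $\operatorname{span}V_t\le2+(1-\gamma)\operatorname{span}V_{t+1}$, which gives the first claim. For the second, exchange the flows one time step at a time. Each exchange changes the value by at most $L\Delta+\frac12L\Delta\operatorname{span}V_{t+1}\le2L\Delta/\gamma$. ∎

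**Step 1: Tracking a policy.** We construct pure policies $\pi^1,\dots,\pi^K$ forward in time, together with their state laws $\rho^k_t$ and the flow $\nu_t=\sum_kw_k\rho^k_t$. This flow is $\bar\Lambda(\sigma)$ for $\sigma=\sum_kw_k\delta_{\pi^k}$. Lemma 2 applies at every time: the laws coincide at $t=0$, and afterwards all their entries lie in $[\gamma,1]$.

Suppose that from time $s$ onward we round the rules of a behavioral policy by Lemma 2. Let $\mu$ be the flow that this policy generates from $\mu_s=\nu_s$. Then
$$\|\nu_{t+1}-\mu_{t+1}\|\le\delta+L_p\|\nu_t-\mu_t\|+(1-\gamma)\|\nu_t-\mu_t\|.\tag{4}$$
The three terms come from rounding, from changing the mean field in the kernel, and from applying one $\gamma$-noisy kernel to two different laws.

**Step 2: Part (a).** Track $\pi^*$ from Lemma 1 over the whole horizon. If $L_p\le\gamma/2$, then (4) bounds the flow error by $\Delta=2\delta/\gamma$. Every $\pi^k$ is a selection of $\pi^*$. Applying Lemma 3 to $\pi^k$ and to a best response gives
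$$\mathcal E(\sigma)\le\frac{4L\Delta}\gamma=\frac{32L}{\gamma^2}\,2^{-n}.$$
Take $n=\lceil\log_2(32L/(\gamma^2\varepsilon))\rceil$.

**Step 3: Part (b).** Cut time into blocks of length $\ell$, the last possibly shorter. At the start of a block $[s,s')$, apply Lemma 1 to the game restricted to that block, with initial law $\nu_s$. Track the resulting policy until $s'$. By (4), the flow error within the block is at most
$$\delta\sum_{j<\ell}(1+L)^j\le\frac{\delta(1+L)^\ell}L=:\Delta.$$
Let $B^k(x)$ be the expected reward of $\pi^k$ over the block, from state $x$ and against $\nu$. Let $B^*(x)$ be the best possible such reward. As in Step 2, $B^*(x)-B^k(x)\le4(s'-s)L\Delta/\gamma$.

Let $V_t$ be the optimal value against $\nu$ over the full remaining horizon, with $V_T=0$. Then $V_s(x)\le B^*(x)+\max V_{s'}$. Telescoping along a trajectory of $\pi^k$ gives
$$\max_\pi J(\pi,\nu)-J(\pi^k,\nu)=\sum_{[s,s')}\mathbb E\big[V_s(x_s)-B^k(x_s)-V_{s'}(x_{s'})\big]\le\frac{4TL\Delta}\gamma+\sum_{[s,s')}\operatorname{span}V_{s'}.$$
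The last span is zero, and there are at most $T/\ell$ others. Hence
$$\mathcal E(\sigma)\le\frac{16(1+L)^\ell}\gamma\,2^{-n}+\frac2{\gamma\ell}.$$
With $n=\lceil\log_2(32(1+L)^\ell/(\gamma\varepsilon))\rceil$, each term is at most $\varepsilon/2$. ∎

### A.5 Proof of the Lower Bounds with Noise (Theorem 5)

Put $\delta=2^{-\ell}$ and $Z=\{-1,-\frac34,\dots,\frac34,1\}$. For a probability vector $w\in\mathbb R^K$, let $Q(w)=\{\sum_kw_kz_k:z\in Z^K\}$.

**Lemma 4 (Targets that no weights can serve).** *There are $\theta_1,\dots,\theta_\ell\in[-\frac12,\frac12]$ such that, for every $w$, more than half of them are at distance greater than $\delta$ from $Q(w)$.*

*Proof.* Draw the targets independently and uniformly. The simplex has a $\delta$-net in $\ell_1$ with at most $(3/\delta)^K\le\delta^{-2K}$ points. For a net point $w'$, one target is within $2\delta$ of $Q(w')$ with probability at most $4\delta\,9^K\le\delta^{1/2}$. The probability that at least $\ell/2$ targets are this close is at most $2^\ell\delta^{\ell/4}=\delta^{5K-1}$.

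A union bound over the net gives $\delta^{3K-1}<1$, so some choice of targets avoids all these events. Finally, if $\|w-w'\|\le\delta$, every point of $Q(w)$ is within $\delta$ of $Q(w')$. ∎

**Step 1: Common structure.** The states are $x=(x^1,x^2,x^3)\in\{\pm1\}^3$ and the actions are $u\in\{\pm1\}$. Write $\bar x^i(\mu)=\sum_x\mu(x)x^i$. The horizon consists of $\ell$ blocks, one for each target. The initial law is uniform, and so is the transition out of the last step of each block.

At every other local time $j$ of a block, the coordinates of the next state are independent signs with means
$$\frac u2,\qquad\frac{x^1}2,\qquad\frac{f_j(\mu)}2,$$
where $|f_j|\le1$ and $f_0=0$. All transition probabilities are thus at least $4^{-3}$.

Let $\sigma$ have weights $w\in\mathbb R^K$, padded with zeros if necessary. Fix a block with target $\theta$. Let $q_j$ be the population's mean action at local time $j$, and let $v_j$ be the mean action of an arbitrary policy. Every atom starts the block with the uniform law on eight states, so $q_0\in Q(w)$.

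By Lemma 4, more than half of the blocks have $|q_0-\theta|>\delta$. Call these blocks *missed*. In a missed block put $s=\operatorname{sign}(q_0-\theta)$. Then
$$1+sq_0>1+s\theta\ge\tfrac12.\tag{5}$$

**Step 2: Part (a).** Each block has local times $0$ and $1$, so the dynamics are exogenous. The only reward is $x^1(\theta-2\bar x^1(\mu))/4$, paid at local time $1$. A policy earns $v_0(\theta-q_0)/8$ in the block, and one policy maximizes this in all blocks at once. The population's regret is nonnegative in every block. In a missed block it equals $|\theta-q_0|(1+sq_0)/8$, which is at least $\delta/16$ by (5). Hence $\mathcal E(\sigma)\ge\delta/64$.

**Step 3: Part (b), forward amplification.** Each block has local times $0,\dots,\ell+2$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and set
$$f_1(\mu)=\operatorname{clip}\big(2\bar x^1(\mu)-\theta\big),\qquad f_j(\mu)=\operatorname{clip}\big(4\bar x^3(\mu)\big)\quad(2\le j\le\ell+1).$$
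The kernels are $2$-Lipschitz. Along the flow, $2\bar x^3$ equals $\operatorname{clip}(q_0-\theta)$ at local time $2$, and it is doubled and clipped at each later step. At local time $\ell+2$ it equals
$$a=\operatorname{clip}\big(2^\ell(q_0-\theta)\big).$$
In a missed block, $a=s$.

**Step 4: Part (b), backward incentives.** The reward is $0$ at local times $0$ and $1$. It is $-x^2\bar x^1(\mu)$ at time $2$, then $x^2\bar x^1(\mu)$ at times $3,\dots,\ell+1$, and $x^2\bar x^3(\mu)$ at time $\ell+2$.

At local time $j+2$, an agent has $\mathbb E[x^2]=v_j/4$ and the population has $\bar x^1=q_{j+1}/2$. A policy therefore earns $\frac18\sum_{j=0}^\ell v_jg_j$ in the block, where
$$g_0=-q_1,\qquad g_j=q_{j+1}\quad(1\le j<\ell),\qquad g_\ell=a.$$
The best response plays $\operatorname{sign}(g_j)$ at local time $j$. The population's regret in the block is thus $\frac18\sum_j(|g_j|-q_jg_j)$, a sum of nonnegative terms. In a missed block there are two cases.

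- Some $j\in\{1,\dots,\ell\}$ has $sq_j<\frac12$. For the largest such $j$ we have $sg_j\ge\frac12$. Then $|g_j|-q_jg_j=|g_j|(1-sq_j)\ge\frac14$.
- Otherwise $sq_1\ge\frac12$. Then $|g_0|-q_0g_0=|q_1|(1+sq_0)\ge\frac14$ by (5).

Every missed block therefore has regret at least $1/32$. More than half of the blocks are missed, and each has length $\ell+3$. Hence $\mathcal E(\sigma)\ge1/(64(\ell+3))$. ∎

### A.6 Proof of the Classification (Theorem 1)

The upper-left entry follows from Corollary 1 and from Proposition 1(b) with $T\ge1/\varepsilon$. The lower-left entry and its $\Theta(T)$ refinement follow from Theorem 3 with $M=1$.

The upper bounds in the right column are Theorem 4. For the lower bounds, Theorem 5 gives a game with $K_G(\varepsilon)>K$ whenever $\varepsilon<2^{-20K-6}$ in the exogenous case, and whenever $\varepsilon<1/(64(20K+3))$ in the mean-field-dependent case. ∎
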